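# THE SIMPLE PROCESS AS A TOOL IN UNIFORM WEAK LAWS FOR RANK U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_1,Y_2,\dots$ be independent copies of a real process with continuous marginal distribution functions $G_t$, and let $G_{t,n}$ be the empirical distribution function at time $t$. In his study of time-dependent L-statistics, G. S. Lo introduced the *simple process*
$$B_n^*(t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}.\tag{A}$$
We show that this one process controls every U-statistic of the ranks, of any order and at any number of dates. If (A) converges weakly, then Kendall's tau, Spearman's rho and the frequencies of all permutation patterns satisfy the central limit theorem uniformly in the dates. No smoothness, entropy or copula assumption is made, and a maximal inequality holds at every sample size. For Gaussian copulas the converse is true: Kendall's tau obeys the uniform central limit theorem exactly when the latent process has continuous paths. In general the converse is false. We construct data for which all rank U-statistics converge uniformly while (A) does not.

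## 1. Introduction

The expansion of a time-dependent L-statistic, such as a poverty or inequality index, contains an ordinary empirical process and a second term,
$$\beta_n(q_t,t)=\frac1{\sqrt n}\sum_{j=1}^n\{G_{t,n}(Y_j(t))-G_t(Y_j(t))\}\,q_t(Y_j(t)).$$
Lo [10] isolated this term, later called the residual process [11]. He named the case $q\equiv1$ the simple process and noted that its limiting variance is always $1/12$. We study what the convergence of this special case implies.

Let $\mathbb T$ be $[0,T]$, or any Borel subset of a Polish space. The individuals $X_1,X_2,\dots$ are i.i.d. with law $P$, and $Y_j(t)=Y(t,X_j)$ with $Y$ jointly measurable. The suprema below are then measurable for the completed probability. Every $G_t$ is continuous, so $U(t,x)=G_t(Y(t,x))$ is uniform under $P$. Put $U_j(t)=U(t,X_j)$.

Paths may meet at exceptional times. We break ties with an independent uniform label carried by each individual. Write $x\prec_t x'$ for the resulting order and $R_{j,n}(t)$ for the rank of $X_j$ among $X_1,\dots,X_n$. We read $G_{t,n}(Y_j(t))$ as $R_{j,n}(t)/n$; at a fixed time the two agree almost surely. With $\mathbb G_n$ the functional empirical process, we then have
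$$B_n^*(t)=\frac1{2\sqrt n}-\mathbb G_nU(t).$$

Throughout, $\|\cdot\|$ is the supremum norm and $C$ is an absolute constant unless stated otherwise. A process *converges* if it converges weakly in $\ell^\infty$ to a tight limit. Our hypothesis is

**(S)** The simple process converges, that is, $\{U(t):t\in\mathbb T\}$ is a Donsker class.

Its finite-sample counterpart is
$$b_n=\max_{k\le n}\mathbb E\|B_k^*-\mathbb EB_k^*\|.$$
We have $b_n\ge1/4$, and splitting the sample in two gives $b_{2n}\le\sqrt2\,b_n$.

The limiting covariance of $B_n^*$ is one twelfth of Spearman's correlation between $Y(s)$ and $Y(t)$. Its natural estimator is a rank statistic at two dates. So is Kendall's tau,
$$\tau_n(s,t)=1-2\kappa_n(s,t),$$
where $\kappa_n(s,t)$ is the proportion of pairs that are *discordant*, meaning ordered differently at $s$ and at $t$. This suggests the following question.

*Does (S) alone give a uniform weak law for the estimator of its own covariance function, and for every other U-statistic of the ranks? Is (S) necessary?*

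The available methods ask for more than (S).

- Kuelbs, Kurtz and Zinn [7] obtain the central limit theorem for $G_{t,n}(y)$, uniformly in $(t,y)$, from a condition on the local oscillations of the paths. That conclusion can fail under (S); see Remark 3.
- The theory of U-processes [1, 14] requires Donsker projections and negligible degenerate terms. The latter are controlled through the complexity of the class of kernels; see [13] for recent bounds. Under (S), the kernels of Kendall's tau need not even be pregaussian.
- Maurer and Pontil [12] bound nonlinear statistics by the Gaussian complexity of the data. They need Lipschitz kernels, so rank comparisons must first be smoothed.

We borrow from [12] the idea of comparing a nonlinear statistic with a Gaussian process. We apply it to the rank vectors, where an inequality for permutations replaces smoothness.

Section 2 answers the first question positively. Section 3 gives joint laws, a bootstrap and a criterion on the scale of the data. Section 4 answers the second question. Section 5 contains the tools used in the proofs, and a conclusion follows.

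## 2. Law of the general rank process

Fix an order $m\ge2$ and a number of dates $d\ge1$. For $\mathbf t=(t_1,\dots,t_d)\in\mathbb T^d$, let $h_{\mathbf t}(x_1,\dots,x_m)\in[0,1]$ be jointly measurable and symmetric in the $x_i$. We call $h$ a *rank kernel* if it is a fixed function of the $d$ orderings of $x_1,\dots,x_m$ at the dates $t_1,\dots,t_d$.

We treat a wider class. Put
$$\Delta_{s,t}(x,x')=|1_{(x\prec_sx')}-1_{(x\prec_tx')}|+|U(s,x)-U(t,x)|+|U(s,x')-U(t,x')|.$$
Call $h$ *admissible* if, for individuals with distinct labels,
$$|h_{\mathbf s}-h_{\mathbf t}|(x_1,\dots,x_m)\le\sum_{k=1}^d\sum_{i<j}\Delta_{s_k,t_k}(x_i,x_j).\tag{2.1}$$
Every rank kernel is admissible. Admissible kernels may also depend on covariates that do not vary in time. For $n\ge m$, define
$$H_n(\mathbf t)=\binom nm^{-1}\sum_{i_1<\dots<i_m}h_{\mathbf t}(X_{i_1},\dots,X_{i_m}),\qquad Z_n=\sqrt n\,(H_n-\mathbb EH_n),$$
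and $f_{\mathbf t}(x)=m\,\mathbb Eh_{\mathbf t}(x,X_2,\dots,X_m)$.

**Theorem 1.** *For every admissible kernel and every $n\ge m$,*
$$\mathbb E\sup_{\mathbf t\in\mathbb T^d}|Z_n(\mathbf t)|\le C\,m^3d^{3/2}\,b_n.\tag{2.2}$$
*If (S) holds, then $\{f_{\mathbf t}\}$ is a Donsker class and*
$$\mathbb E\sup_{\mathbf t\in\mathbb T^d}|Z_n(\mathbf t)-\mathbb G_nf_{\mathbf t}|\longrightarrow0.\tag{2.3}$$
*In particular, $Z_n$ converges to a centered Gaussian process with covariance $\mathrm{Cov}(f_{\mathbf s},f_{\mathbf t})$.*

**Remark 1.** Symmetrization preserves (2.1), and affine changes of the kernel are harmless. The indicator of discordance gives Kendall's tau. The kernel $1_{(x_2\prec_sx_1,\;x_3\prec_tx_1)}$ gives $n^{-3}\sum_jR_{j,n}(s)R_{j,n}(t)$ up to a uniform $O(1/n)$, hence Spearman's rho. The kernel $\{U(t,x_1)+U(t,x_2)\}/2$ gives back the centered simple process, up to sign. So (S) is necessary for the whole admissible class. Section 4 considers rank kernels alone.

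**Remark 2.** The proof works for any jointly measurable orders $\prec_t$ that refine the order of the values and almost surely order the sample totally at all times. We may therefore double $\mathbb T$ and break ties in the opposite way on the second copy. The proportion of pairs tied at $t$ is the proportion discordant between the two copies of $t$. Its mean and projection vanish, so under (S) it is uniformly $o_P(n^{-1/2})$ by (2.3). The limit thus does not depend on the convention for ties.

*Proof of Theorem 1.* Let $\Pi$ be a finite Borel partition of $\mathbb T$. Write $\mathrm{osc}_\Pi z$ for the largest oscillation of a function $z$ on a cell of $\Pi$, or on a product of $d$ cells when $z$ is defined on $\mathbb T^d$.

**Symmetrization.** Put $N=2n$. For $\sigma\in\{0,1\}^n$, let $X^\sigma=(X_{i+n\sigma_i})_{i\le n}$ and
$$W_{\mathbf t}(\sigma)=\sqrt n\,\{H_n(\mathbf t;X^\sigma)-H_n(\mathbf t;X^{1-\sigma})\}.$$
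For each $\sigma$, the samples $X^\sigma$ and $X^{1-\sigma}$ are independent. Take $\sigma$ uniform and independent of the data. Jensen's inequality gives
$$\mathbb E\,\mathrm{osc}_\Pi Z_n\le\mathbb E\,\mathrm{osc}_\Pi W.$$
We now condition on $X_1,\dots,X_N$. The process $W$ is then centered. With $|\cdot|$ the Euclidean norm, we measure its increments through
$$v_N(t)=N^{-1/2}\big(R_{j,N}(t)/N,\;U_j(t)\big)_{j\le N}\in\mathbb R^{2N}.$$

**Increments.** Fix $\mathbf s,\mathbf t$, and put $a_i=\sum_k\sum_{j\ne i}\Delta_{s_k,t_k}(X_i,X_j)$ for $i\le N$. Apply Lemma 1 to the discordances and the Cauchy–Schwarz inequality to the other terms. This gives
$$|a|\le\sum_k\Big(2|R_{\cdot,N}(s_k)-R_{\cdot,N}(t_k)|+2N|U_\cdot(s_k)-U_\cdot(t_k)|\Big)\le3N^{3/2}\sum_k|v_N(s_k)-v_N(t_k)|.$$

Let $F(\sigma)=H_n(\mathbf s;X^\sigma)-H_n(\mathbf t;X^\sigma)$. Changing $\sigma_i$ affects only the $m$-subsets of $\{1,\dots,n\}$ that contain $i$. Bound the term of each such subset by (2.1), before and after the change. A given pair containing $i$ lies in a fraction at most $(m/n)^2$ of all subsets. A given pair avoiding $i$ lies together with $i$ in a fraction at most $(m/n)^3$. Hence $F$ changes by at most
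$$c_i=(m/n)^2(a_i+a_{n+i})+(m/n)^3\sum_{j\le N}a_j,$$
and $|c|\le Cm^3n^{-2}|a|$. The bounded differences inequality states that $\mathbb P(|F-\mathbb EF|>u)\le2e^{-2u^2/|c|^2}$. It follows that $W$ is subgaussian for the pseudometric
$$Cm^3\sqrt d\,\Big(\sum_k|v_N(s_k)-v_N(t_k)|^2\Big)^{1/2}.$$

**Maximal inequality.** For a Euclidean set $K$, let $w(K)=\mathbb E\sup_{y,y'\in K}\langle g,y-y'\rangle$, with $g$ standard Gaussian. This width is additive over Cartesian products. The chaining facts (F1) of Section 5 therefore give
$$\mathbb E\,\mathrm{osc}_\Pi Z_n\le Cm^3d^{3/2}\,\mathbb E\,\Omega_N(\Pi),\tag{2.4}$$
where
$$\Omega_N(\Pi)=\max_{A\in\Pi}w(v_N(A))+\sqrt{\log\#\Pi}\;\max_{A\in\Pi}\operatorname{diam}v_N(A).$$
The Application in Section 5 shows that $\mathbb E\,\Omega_N(\{\mathbb T\})\le Cb_N$. At a fixed point, Hoeffding's variance bound [6] gives $\mathbb EZ_n(\mathbf t)^2\le m\operatorname{Var}h_{\mathbf t}\le m$. This proves (2.2).

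**Weak convergence.** Under (S), the same Application provides partitions $\Pi_\delta$ with
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\,\Omega_{2n}(\Pi_\delta)=0.$$
By (2.4), the same holds for $\mathbb E\,\mathrm{osc}_{\Pi_\delta}Z_n$.

We transfer this to the projection by a polynomial argument as in [8]. Let $Z_n=\sum_{r=1}^mZ_n^{(r)}$ be the Hoeffding decomposition, so that $Z_n^{(1)}=\mathbb G_nf$. Keep each individual independently with probability $p$, integrate out the others, and average over the selection. The result is $\sum_rp^rZ_n^{(r)}$. By Jensen's inequality, its expected oscillation is at most that of $Z_n$. The linear coefficient of a polynomial of degree $m$ is a fixed combination of its values at $0,1/m,\dots,1$. Hence
$$\mathbb E\,\mathrm{osc}_\Pi\mathbb G_nf\le C_m\,\mathbb E\,\mathrm{osc}_\Pi Z_n.$$

Thus $\mathbb G_nf$ is asymptotically tight [16, Theorem 1.5.6], and $\{f_{\mathbf t}\}$ is Donsker. Finally, $Z_n(\mathbf t)-\mathbb G_nf_{\mathbf t}\to0$ in $L^2$ at each fixed $\mathbf t$ [6]. Use this at one point of each product cell and let $\delta\to0$ to obtain (2.3). ∎

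## 3. Joint laws with an empirical process

An index of mobility is often studied together with a mean or with a second index. The representation (2.3) gives their joint law and a way to simulate it.

**Proposition 1.** *Assume (S). Let $h,h'$ be admissible kernels with projections $f,f'$, and let $\{\ell_t\}$ be a Donsker class. Then $(\mathbb G_n\ell,Z_n,Z_n')$ converges to a centered Gaussian process with the covariance structure of $(\ell,f,f')$ under $P$.*

*Let $\epsilon_j$ be independent random signs, independent of the data. Conditionally on the data, in probability, the process*
$$\widehat Z_n(\mathbf t)=\sqrt n\binom nm^{-1}\sum_{i_1<\dots<i_m}(\epsilon_{i_1}+\dots+\epsilon_{i_m})\{h_{\mathbf t}(X_{i_1},\dots,X_{i_m})-H_n(\mathbf t)\}$$
*converges to the same limit as $Z_n$.*

*Proof.* The first claim follows from (2.3). For the second, regard $\epsilon_j$ as a covariate of $X_j$. After an affine change, the kernel $(\epsilon_1+\dots+\epsilon_m)h_{\mathbf t}$ is admissible. Its mean is zero and its projection is $\epsilon f_{\mathbf t}$. Also $\|mH_n-Pf\|\to0$ in probability by (2.2). Theorem 1 gives, uniformly in $\mathbf t$,
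$$\widehat Z_n(\mathbf t)=n^{-1/2}\sum_j\epsilon_j\{f_{\mathbf t}(X_j)-Pf_{\mathbf t}\}+o_P(1).$$
The conditional multiplier theorem for Donsker classes [16, Theorem 2.9.6] concludes. ∎

Condition (S) can also be checked without transforming the data.

**Proposition 2.** *Suppose that $Y$ satisfies the central limit theorem in $\ell^\infty(\mathbb T)$ and that the $G_t$ have uniformly bounded densities. Then (S) holds, and so every rank U-process converges.*

*Proof.* After centering and rescaling, all the $G_t$ lie in the class $\Lambda$ of 1-Lipschitz distribution functions with second moment at most some $\lambda^2$. The quantiles of orders $1/l,\dots,(l-1)/l$ of such a function lie in $[-\lambda\sqrt l,\lambda\sqrt l]$. Rounded to multiples of $1/l$, they determine the function within $3/l$. Hence
$$\log\mathcal N(\varepsilon,\Lambda,\|\cdot\|)=O(\varepsilon^{-1}\log(1/\varepsilon)),$$
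where $\mathcal N$ denotes a covering number. By Lemma 2, the class $\{\phi(Y(t)):\phi\in\Lambda,\ t\in\mathbb T\}$ is Donsker. It contains every $U(t)$. ∎

## 4. The converse implication

Put $\kappa=\mathbb E\kappa_n$ and $\tau=1-2\kappa$. The function $\kappa$ is a pseudometric on $\mathbb T$.

**Theorem 2.** *(a) For any $Y$, if $\sqrt n(\tau_n-\tau)$ converges in $\ell^\infty(\mathbb T^2)$, then $\delta^2\log\mathcal N(\delta,\mathbb T,\kappa)\to0$ as $\delta\to0$.*

*(b) Let $\mathbb T=[0,T]$ and $U(t)=\Phi(\xi(t))$. Here $\Phi$ is the normal distribution function, and $\xi$ is a separable, mean-square continuous, centered Gaussian process of unit variance. The following are equivalent:*

1. *$\xi$ has almost surely continuous paths;*
2. *the simple process converges;*
3. *$Z_n$ converges for every rank kernel;*
4. *$\sqrt n(\tau_n-\tau)$ converges.*

*Proof.* Suppose that $\sqrt n(\tau_n-\tau)$ converges to $\mathbb Z$. This is a tight Gaussian process, so it is uniformly continuous for its canonical pseudometric and $\mathbb E\|\mathbb Z\|<\infty$. Since $\operatorname{Var}\mathbb Z(s,t)\le16\kappa(s,t)$,
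$$\mathbb E\sup_{\kappa(s,t)\le\delta}|\mathbb Z(s,t)|\longrightarrow0\qquad(\delta\to0).\tag{4.1}$$

**Entropy.** We have $\|\kappa_n-\kappa\|\to0$ in probability, and a sample has finitely many orderings. So $(\mathbb T,\kappa)$ is totally bounded.

Fix $\eta>0$. By (4.1), there is $\delta_0>0$ such that for all large $n$, with positive probability, $|\kappa_n-\kappa|\le\eta/\sqrt n$ on $\{\kappa\le\delta_0\}$. For small $\delta$, take $n=\lceil4\eta^2/\delta^2\rceil$ and a sample with this property.

Consider a $\delta$-separated subset of a ball of radius $2\delta$. Its pairwise $\kappa_n$-distances lie in $[\delta/2,9\delta/2]$. By the Diaconis–Graham inequality [4], the $\ell_1$-distance of two rank vectors lies between the number of discordant pairs and twice that number. The pairwise $\ell_1$-distances of the corresponding rank vectors thus differ by a factor of at most 18. A volume comparison in $\mathbb R^n$ bounds their number by $37^n$. Therefore
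$$\log\mathcal N(\delta,\mathbb T,\kappa)\le\log\mathcal N(2\delta,\mathbb T,\kappa)+C\eta^2\delta^{-2}$$
for all small $\delta$. Iterate and let $\eta\to0$ to get (a).

**Gaussian copulas.** A continuous Gaussian process satisfies the central limit theorem in $C[0,T]$. So 1 implies 2, by Lemma 2 with $\Lambda=\{\Phi\}$. Theorem 1 shows that 2 implies 3, and 3 contains 4.

Assume 4. Write $\xi(t)=\xi(u_t)$, where $\xi$ is now an isonormal process on a Hilbert space and $|u_t|=1$. Let $\bar\xi=(\xi_1-\xi_2)/\sqrt2$ for two independent copies, and put
$$\varphi_{s,t}=\mathbb E[\operatorname{sgn}\bar\xi(u_s)\operatorname{sgn}\bar\xi(u_t)\mid\xi_1].$$
The covariance of $\mathbb Z$ is that of $2\varphi$. Define a symmetric operator by
$$\langle A_{s,t}y,y'\rangle=\mathbb E\big[\varphi_{s,t}\,\{\xi_1(y)\xi_1(y')-\langle y,y'\rangle\}\big].$$
Bessel's inequality for Hermite polynomials gives
$$\|A_{s,t}-A_{s',t'}\|_{HS}^2\le2\operatorname{Var}(\varphi_{s,t}-\varphi_{s',t'}).$$

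Let $\vartheta=\pi\kappa(s,t)$ be the angle between $u_s$ and $u_t$, and let $e_\pm$ be the unit vectors along $u_s\pm u_t$. Project $\bar\xi$ on their plane and measure its polar angle $\alpha$ from $e_-$. The two signs differ exactly when $|\alpha|<\vartheta/2$ modulo $\pi$. The product of the signs times $\cos2\alpha$ therefore has mean $-(2/\pi)\sin\vartheta$. Given $\bar\xi$, the expression in braces has mean $\frac12\{\bar\xi(y)\bar\xi(y')-\langle y,y'\rangle\}$. It follows that
$$A_{s,t}=\frac{\sin\vartheta}{\pi}\,(e_+\otimes e_+-e_-\otimes e_-).$$

The negative part of this operator is $z\otimes z/(\pi|z|)$, where $z=z_{s,t}=\cos(\vartheta/2)(u_s-u_t)$. Both operators are zero when $z=0$. Taking the negative part is a contraction in Hilbert–Schmidt norm, since up to sign it is the projection on a convex cone. Moreover,
$$\Big\|\frac{z\otimes z}{|z|}-\frac{z'\otimes z'}{|z'|}\Big\|_{HS}^2=|z|^2+|z'|^2-\frac{2\langle z,z'\rangle^2}{|z||z'|}\ge\min_\pm|z\pm z'|^2.$$

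Now $\big||\xi(z)|-|\xi(z')|\big|\le|\xi(z\pm z')|$ for both signs. So the process $|\xi(z_{s,t})|$ is subgaussian for $C$ times the canonical pseudometric of $\mathbb Z$. It vanishes on the diagonal. By (F1), for $\delta\le1/2$,
$$\mathbb E\sup_{\kappa(s,t)\le\delta}|\xi(s)-\xi(t)|\le C\,\mathbb E\sup_{\kappa(s,t)\le\delta}|\mathbb Z(s,t)|.$$
By (4.1) and the continuity of $\kappa$, this gives 1. ∎

**Remark 3.** By Pólya's criterion, there is a stationary Gaussian process whose correlation is $1-(\log1/|t|)^{-3/2}$ near zero and is convex and nonincreasing on $(0,\infty)$. Its metric entropy on $[0,T]$ is of order $\varepsilon^{-4/3}$. It is therefore continuous by Dudley's theorem, and all its rank U-processes converge.

However, the indicators $1_{(\xi(t)\le0)}$ have $L^2$-distance $\sqrt\kappa$, and hence entropy of order $\varepsilon^{-8/3}$. By Sudakov's inequality they are not pregaussian. The same holds for Kendall's kernels at the dates $(0,t)$. So neither the time-dependent empirical process nor Kendall's statistic computed from $n/2$ disjoint pairs converges.

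Outside Gaussian copulas, even the convergence of all rank U-processes does not imply (S). The construction uses the known possibility that Kendall's statistic is degenerate [3], placed at every node of a tree.

**Theorem 3.** *There is a process with uniform marginals for which $Z_n$ converges for every rank kernel, whatever $m$ and $d$, while (S) fails.*

*Proof.* **Construction.** Put $L_1=1$ and, for $k\ge1$,
$$a_k=2^{-k}e^{-L_k},\qquad Q_k=\lceil\exp(k^{-2}a_k^{-3})\rceil,\qquad L_{k+1}=L_kQ_k.$$
Let $\mathbb T$ be the countable set of finite words whose $k$-th letter lies in $\{1,\dots,Q_k\}$. A Borel surjection transfers the example to $[0,T]$.

There are $L_k$ words $v$ of length $k-1$. Give each a closed interval $I_v\subset[0,1]$ of length $a_k$, with all intervals disjoint. This is possible because $\sum L_ka_k<1$.

An individual consists of a uniform variable $V$ and independent random signs $\eta_1,\eta_2,\dots$. If $V\in I_v$ and the word $t$ begins with $v$ followed by a letter $c$, set
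$$Y(t)=\operatorname{mid}(I_v)+\eta_c\operatorname{dist}(V,\partial I_v).$$
Otherwise set $Y(t)=V$. Each $Y(t)$ is uniform, and no individual ever enters or leaves an interval.

**Failure of (S).** The functions $1_{I_v}(V)\,\eta_c\operatorname{dist}(V,\partial I_v)$ are centered, mutually orthogonal, and orthogonal to all functions of $V$. At level $k$ their variance is $a_k^3/12$. The Gaussian process with the covariance of $Y$ thus has an independent summand that is a random walk on the tree, with these step variances. Choosing the best child at each level shows that its expected supremum is at least a positive multiple of
$$\sum_ka_k^{3/2}\sqrt{\log Q_k}\ge\sum_k1/k=\infty.$$

**Reduction to one level.** Fix a rank kernel. Constants may now depend on $m$ and $d$. Let $\mathbf t|k$ be $\mathbf t$ with every word cut to length at most $k$.

The *type* of $\mathbf t$ at level $k$ records $\mathbf t|(k-1)$, which words have a $k$-th letter, and which of these letters are equal. There are at most $CL_k^d$ types, and each contains at most $Q_k^d$ values of $\mathbf t|k$. A type *splits* if two words agree in their first $k-1$ letters and have different $k$-th letters.

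We claim that for each type and all $n\ge m$,
$$\mathbb E\Big(\max_{\mathbf t\text{ of this type}}|Z_n(\mathbf t|k)-Z_n(\mathbf t|(k-1))|-\frac Ck1_{(\text{the type splits})}\Big)_+\le Ca_k^{1/2}.\tag{4.2}$$
A given $\mathbf t$ splits at no more than $d^2$ levels. So (4.2) implies
$$\sup_n\mathbb E\sup_{\mathbf t}|Z_n(\mathbf t)-Z_n(\mathbf t|K)|\le\frac CK+C\sum_{k>K}L_k^da_k^{1/2}\longrightarrow0\qquad(K\to\infty).$$
Since $\mathbf t|K$ takes finitely many values, $Z_n$ then converges.

**Proof of the claim.** Fix the type and write $a=a_k$. Let $J$ be the union of the at most $d$ intervals on which the $k$-th letters act. Let $\nu$ be the number of sampled individuals in $J$. Let $\mathcal F$ be generated by all the $V_j$ and by the signs of the individuals outside $J$.

The kernel increment vanishes unless two of its arguments lie in the same interval of $J$. Write the increment of $Z_n$ as $\Xi_0+\Xi_2+\Xi_3$. Here $\Xi_0$ is its conditional mean given $\mathcal F$. The terms $\Xi_2$ and $\Xi_3$ are the conditionally centered contributions of the $m$-subsets with exactly two, and at least three, members in $J$.

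The term $\Xi_0$ depends only on the type. It is a centered, normalized U-statistic whose kernel has variance at most $Ca^2$. Hence $\mathbb E|\Xi_0|\le Ca$.

For $r=2,3$, counting subsets gives
$$\mathbb E\max|\Xi_r|\le C\sqrt n\,a^r.\tag{4.3}$$
Changing the signs of one individual in $J$ changes $\Xi_r$ by at most $C\sqrt n\,\nu^{r-1}n^{-r}$. Put $\lambda_r=(\nu/n)^{r-1/2}$. The bounded differences inequality and a union bound give
$$\mathbb E\big[(\max|\Xi_r|-C\lambda_r\sqrt{\log Q_k})_+\mid\mathcal F\big]\le C\lambda_r.\tag{4.4}$$
Here $\sqrt{\log Q_k}\le Ck^{-1}a^{-3/2}$, and $\mathbb E\lambda_r\le Ca^{r-1/2}$ when $na\ge1$.

For $\Xi_3$, use (4.3) if $n\le a^{-4}$ and (4.4) otherwise. In both cases $\mathbb E\max|\Xi_3|\le Ca$.

For $\Xi_2$, suppose first that the type splits. If $n\le a^{-3}$, then (4.3) gives the bound $Ca^{1/2}$. If $n>a^{-3}$, Chernoff's bound shows that the event $\{\nu>2dna\}$ contributes at most $C\sqrt n\,e^{-na/3}\le Ca$. Off this event $\lambda_2\sqrt{\log Q_k}\le C/k$, and (4.4) gives the required bound.

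Suppose finally that the type does not split. On each interval $I_v\subset J$, a single letter $c$ acts. Take a subset whose only members in $J$ are two individuals of $I_v$. They are adjacent in all its orderings. Since the kernel is symmetric, its increment equals the indicator that this pair is reversed, times a function of the other $m-2$ individuals. That function is bounded by 1 and is $\mathcal F$-measurable.

Let $\omega_j=\operatorname{sgn}(V_j-\operatorname{mid}I_v)$. If $V_i$ is nearer the midpoint than $V_j$, the indicator of reversal is $(1+\eta_{c,i}\omega_j)/2$. Let $S_i$ be the sum of $\omega_j$ over the individuals of $I_v$ farther from the midpoint than $i$. Whatever $c$ is, the contribution of $I_v$ to $|\Xi_2|$ is at most
$$Cn^{-3/2}\sum_{i:V_i\in I_v}|S_i|.$$
Given the distances to the midpoint, the $\omega_j$ are independent random signs. The last sum therefore has mean at most $(na)^{3/2}$. So $\mathbb E\max|\Xi_2|\le Ca^{3/2}$, and (4.2) follows. ∎

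## 5. Some useful tools

We use three standard groups of facts. The $g_j$ are standard Gaussian variables and the $\epsilon_j$ are random signs, independent of each other and of the data.

**(F1) Chaining** [15, Chapter 2]. A process $W$ is *subgaussian* for a pseudometric $\rho$ if $\mathbb P(|W_a-W_b|>u\rho(a,b))\le2e^{-u^2/2}$. If it is also separable, then for any sets $A_1,\dots,A_M$,
$$\mathbb E\max_l\sup_{a,b\in A_l}|W_a-W_b|\le C\max_l\gamma_2(A_l,\rho)+C\sqrt{\log M}\max_l\operatorname{diam}(A_l,\rho).$$
This is the tail form of generic chaining combined with a union bound. The functional $\gamma_2$ increases with $\rho$ and is at most $C$ times Dudley's entropy integral. It satisfies
$$\gamma_2(A\times A',\rho+\rho')\le C\gamma_2(A,\rho)+C\gamma_2(A',\rho').$$
For a centered Gaussian process with its canonical pseudometric, the majorizing measure theorem gives $\gamma_2(A,\rho)\le C\,\mathbb E\sup_{a,b\in A}(W_a-W_b)$.

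**(F2) Contraction** [9, Theorem 4.12]. If the $\phi_j$ are $L$-Lipschitz and vanish at zero, then for bounded $K\subset\mathbb R^n$,
$$\mathbb E\sup_{y\in K}\Big|\sum\epsilon_j\phi_j(y_j)\Big|\le2L\,\mathbb E\sup_{y\in K}\Big|\sum\epsilon_jy_j\Big|.$$

**(F3) Multipliers** [16, Lemmas 2.3.11 and 2.9.1], [9, Corollary 3.19]. Let $\zeta(t,x)$ be centered and jointly measurable, and put $M_n(t)=n^{-1/2}\sum g_j\zeta(t,X_j)$. Then
$$\mathbb E\|M_n\|\le C\max_{k\le n}\mathbb E\|\mathbb G_k\zeta\|.$$
Call a family $\chi_{n,\delta}\ge0$ *negligible* if $\lim_{\delta\to0}\limsup_n\mathbb E\chi_{n,\delta}=0$. If $\zeta$ is Donsker, then $\sup_k\mathbb E\|\mathbb G_k\zeta\|<\infty$. There are then finite Borel partitions $\Pi_\delta$, with cells of $L^2(P)$-diameter at most $\delta$, such that $\delta^2\log\#\Pi_\delta\to0$ and $\mathrm{osc}_{\Pi_\delta}M_n$ is negligible.

The first lemma is an $\ell_2$ counterpart of the Diaconis–Graham inequality, with discordances counted individual by individual. The identity in its proof is due to Durbin and Stuart [5].

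**Lemma 1.** *Let $\pi,\pi'$ be permutations of $\{1,\dots,N\}$, and let $D_i$ be the number of $j$ with $(\pi_i-\pi_j)(\pi_i'-\pi_j')<0$. Then*
$$\sum_iD_i^2\le4\sum_i(\pi_i-\pi_i')^2.$$

*Proof.* Write $j\sim i$ for a discordant pair. Counting the elements below $i$ in both orders gives $\pi_i-\pi_i'=\sum_{j\sim i}\operatorname{sgn}(\pi_i-\pi_j)$. Since $|\pi|=|\pi'|$,
$$\sum_i(\pi_i-\pi_i')^2=2\sum_i\pi_i(\pi_i-\pi_i')=\sum_i\sum_{j\sim i}|\pi_i-\pi_j|.$$
For fixed $i$, the differences $\pi_i-\pi_j$ are $D_i$ distinct nonzero integers. Their absolute values sum to at least $\sum_{l\le D_i}l/2\ge D_i^2/4$. ∎

The next lemma follows the product chaining argument of Boedihardjo [2], which we also need in a local form.

**Lemma 2.** *Let $\zeta$ be as in (F3). Let $\Lambda$ be a class of 1-Lipschitz functions from $\mathbb R$ to $[-1,1]$ with $\int_0^2\sqrt{\log\mathcal N(\varepsilon,\Lambda,\|\cdot\|)}\,d\varepsilon<\infty$. Then*
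$$\mathbb E\sup_{t,\phi}|\mathbb G_n\phi(\zeta(t))|\le C_\Lambda\big(1+\max_{k\le n}\mathbb E\|\mathbb G_k\zeta\|\big).$$
*If $\zeta$ is Donsker, so is $\{\phi(\zeta(t))\}$, and $\sup_\phi\mathrm{osc}_{\Pi_\delta}\mathbb G_n\phi(\zeta)$ is negligible.*

*Proof.* By symmetrization, it suffices to bound the supremum and the oscillations of $n^{-1/2}\sum g_j\phi(\zeta(t,X_j))$. Given the data, this process is subgaussian for $\rho_n(s,t)+\|\phi-\phi'\|$, where
$$\rho_n(s,t)^2=\frac1n\sum_j\big(|\zeta(s,X_j)-\zeta(t,X_j)|\wedge2\big)^2.$$
By (F1), $\gamma_2(A,\rho_n)\le C\,\mathbb E_g\sup_{s,t\in A}(M_n(s)-M_n(t))$ for every $A\subset\mathbb T$. The first claim follows from (F1) and (F3).

Let $\zeta$ be Donsker. Symmetrization and (F2) give $\mathbb E\|\rho_n^2-\mathbb E\rho_n^2\|\to0$. Hence
$$\limsup_n\mathbb E\max_{A\in\Pi_\delta}\operatorname{diam}(A,\rho_n)\le\delta.\tag{5.1}$$
Partition $\Lambda$ into $N_\delta=\mathcal N(\delta/2,\Lambda,\|\cdot\|)$ cells of diameter at most $\delta$. The entropy integral is finite, so $\delta^2\log N_\delta\to0$ and the $\gamma_2$ functionals of these cells tend to zero uniformly. Apply (F1) to the products of the two families of cells. By (F3) and (5.1), the largest oscillation on a product is negligible. This gives both remaining claims. ∎

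We now consider the residual process with Gaussian weights. Put
$$r_j(t)=R_{j,n}(t)/n-U_j(t),\qquad\beta_n^g(t)=n^{-1/2}\sum_jg_jr_j(t).$$
From here on, $M_n$ and $\Pi_\delta$ refer to $\zeta=U-1/2$.

**Lemma 3.** *We have $\mathbb E\sup_t\sum_j|r_j(t)|\le Cb_n\sqrt n$ and $\mathbb E\|\beta_n^g\|\le Cb_n$. Under (S), $\mathbb E\|\beta_n^g\|\to0$.*

*Proof.* Let $V_{t,n}$ be the empirical quantile function of $U_1(t),\dots,U_n(t)$, with $V_{t,n}(0)=0$. Let $\iota$ be the identity of $[0,1]$. By Kantorovich duality, the $L^1$-distance of two quantile functions is the largest difference between the two means of a 1-Lipschitz function. On a unit interval, such functions vanishing at the midpoint have entropy $O(1/\varepsilon)$. Lemma 2 gives
$$\mathbb E\sup_t\|V_{t,k}-\iota\|_1\le Cb_n/\sqrt k\qquad(k\le n).\tag{5.2}$$
All the $U(t)$ have the same law. So under (S), Lemma 2 also shows that
$$\chi_{n,\delta}=\sqrt n\max_{A\in\Pi_\delta}\sup_{s,t\in A}\|V_{s,n}-V_{t,n}\|_1\quad\text{is negligible}.\tag{5.3}$$

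**Subsamples.** Fix $t$ and a set $S\subset\{1,\dots,n\}$ of size $k\ge1$. Write $V=V_{t,n}$, and let $V^S$ be the quantile function of the subsample. For $p\in((l-1)/k,l/k]$, let $n\Psi(p)$ be the rank, in the whole sample, of the $l$-th lowest member of $S$. Then $V\circ\Psi=V^S$ and
$$\frac1k\sum_{j\in S}|r_j(t)|=\|\Psi-V^S\|_1.$$

If $p\le u\le\Psi(p)$, then $V(u)\le V^S(p)$. If $\Psi(p)\le u\le p$, then $V(u)\ge V^S(p)$. In both cases,
$$|u-p|\le2\max\{|V(u)-u|,\ |V^S(p)-p|\}.$$
These points $(p,u)$ form a region of area $\|\Psi-\iota\|_1$. The inequality bounds this area by $4\|V-\iota\|_1+4\|V^S-\iota\|_1$. With (5.2) and the triangle inequality, we get
$$\mathbb E\sup_t\sum_{j\in S}|r_j(t)|\le Cb_n\sqrt{\#S}.\tag{5.4}$$
This contains the first claim.

Apply (5.4) to $S=\{j:|g_j|>u\}$, which is independent of the data, and integrate over $u>K$:
$$\mathbb E\sup_tn^{-1/2}\sum_j(|g_j|-K)_+|r_j(t)|\le Cb_n\int_K^\infty\sqrt{\mathbb P(|g_1|>u)}\,du.\tag{5.5}$$
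Taking $K=0$ gives the second claim.

**Convergence to zero.** Assume (S), so that $\sup_nb_n<\infty$. By (5.5), it suffices to treat the weights $\bar g_j=\operatorname{sgn}(g_j)(|g_j|\wedge K)$ for fixed $K$. With $\varepsilon_{t,n}=\sqrt n(\iota-V_{t,n})$, the process to be bounded is
$$\frac1n\sum_j\bar g_j\,\varepsilon_{t,n}(R_{j,n}(t)/n).$$

Choose a point $s$ in each cell of $\Pi_\delta$. The ranks form a permutation. So for $t$ in that cell, replacing $\varepsilon_{t,n}$ by $\varepsilon_{s,n}$ costs at most $K\chi_{n,\delta}$.

Let $\mathcal L_L$ be the class of $L$-Lipschitz functions vanishing at zero. Condition on the data and on the $|g_j|$. For $\phi\in\mathcal L_L$, apply (F2) to the maps $y\mapsto|\bar g_j|\phi(y/|g_j|)$. Optimizing over $\phi$ and taking expectations gives
$$\mathbb E\sup_t\Big|\frac1n\sum_j\bar g_j\varepsilon_{s,n}\Big(\frac{R_{j,n}(t)}n\Big)\Big|\le K\,\mathbb E\inf_{\phi\in\mathcal L_L}\|\varepsilon_{s,n}-\phi\|+\frac{2L}n\,\mathbb E\sup_t\Big|\sum_jg_j\frac{R_{j,n}(t)}n\Big|.$$

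The last term is at most $CLb_n/\sqrt n$, by the second claim and (F3). For fixed $s$, the uniform quantile process $\varepsilon_{s,n}$ converges to a Brownian bridge. Its norm is the Kolmogorov statistic, which is uniformly integrable. The first term therefore vanishes when $n\to\infty$ and then $L\to\infty$. Sum over the finitely many cells, and let $\delta\to0$ using (5.3). ∎

**Application.** We bound the quantity $\Omega_n(\Pi)$ in (2.4). The Gaussian process $\langle g,v_n(t)\rangle$ is the sum of $\beta_n^g(t)$, two processes distributed as $M_n(t)$, and a term free of $t$. Thus
$$\mathbb E\max_{A\in\Pi}w(v_n(A))\le2\,\mathbb E\|\beta_n^g\|+2\,\mathbb E\,\mathrm{osc}_\Pi M_n.$$
By Lemma 3 and (F3), $\mathbb E\,\Omega_n(\{\mathbb T\})\le Cb_n$. Under (S), the same results show that the largest width over $\Pi_\delta$ is negligible.

For the diameters, $|r_j|\le1$ gives
$$|v_n(s)-v_n(t)|\le\sqrt2\,\rho_n(s,t)+2\sup_u\Big(\frac1n\sum_j|r_j(u)|\Big)^{1/2}.$$
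By (5.1) and Lemma 3, the expected largest diameter has upper limit at most $\sqrt2\,\delta$. Since $\delta^2\log\#\Pi_\delta\to0$, the family $\Omega_n(\Pi_\delta)$ is negligible. These are the two facts used in the proof of Theorem 1.

## 6. Conclusion

Convergence of the simple process gives the uniform central limit theorem, the linear representation and the bootstrap for all rank U-statistics. It holds whenever the data satisfy the central limit theorem and have uniformly bounded marginal densities. For Gaussian copulas it is equivalent to the uniform law of Kendall's tau and to continuity of the latent paths. For general laws it is strictly stronger than the convergence of all rank U-processes.

We have not found an exact condition for Kendall's tau alone under a general law. Such a condition lies between (S) and the entropy bound of Theorem 2(a). We also do not claim that the factor $m^3d^{3/2}$ in (2.2) is optimal.
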